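# Kernel-based Maximum-of-difference Test: A Counterexample and a Short Proof of the Corrected Null Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum-of-difference (MOD) test of Pu et al. (2026) compares two samples through the largest studentized gap between within-sample and between-sample kernel averages. Their main theorem approximates its null distribution by that of a Gaussian maximum with an explicit covariance matrix. We show that this theorem is false as stated, so it has no proof at full strength. It fails for the Gaussian kernel and every compactly supported distribution with a density. We then prove two corrected versions. The first uses a covariance matrix computed from the data. The second recovers the original conclusion, uniformly in the threshold, under additional conditions. Both follow from a short argument: given the pooled sample, the coordinates of the statistic are essentially linear in the labels. We also give a direct proof of the consistency theorem, with its constant lowered from 4 to 2.

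## 1. Introduction

Consider independent samples of sizes $n_1$ and $n_2$ from distributions $P_1$ and $P_2$ on $\mathbb R^p$, and the problem of testing

$$H_0:P_1=P_2\quad\text{against}\quad H_1:P_1\ne P_2 .$$

Let $n=n_1+n_2$. For each observation $Z_i$, the MOD test forms the difference $D_i$ between its average kernel value within its own sample and its average against the other sample. The statistic $T$ is the largest squared studentized difference.

Let $\Sigma$ be the null correlation matrix of $(D_1,\dots,D_n)$, and let $G\sim N(0,\Sigma)$. Theorem 3.2 of Pu et al. (2026) asserts that under $H_0$, if $n_1/n$ has a limit in $(0,1)$ and $\Sigma$ is positive definite, then

$$\mathbb P(T<x)-\mathbb P\Big(\max_{i\le n}G_i^2<x\Big)\to0\qquad\text{for every }x>0.\tag{1}$$

The accompanying discussion also takes the kernel to be bounded and $n\operatorname{Var}(D_i)$ to be bounded away from zero. The next example meets all these requirements.

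**Toy Example.** Let the observations be independent fair signs. On $\{-1,1\}$, a Gaussian kernel has the form $h(x,y)=\mu+\sigma xy$ with $\sigma>0$. Writing $\bar Z^{(1)},\bar Z^{(2)}$ for the sample means, we have

$$|D_i|=\sigma|\bar Z^{(1)}-\bar Z^{(2)}|+O(1/n)$$

uniformly in $i$. The variance estimate attached to $D_i$ is $\sigma^2$ times the sample variance of the other $n-1$ signs, and it tends to $\sigma^2$ uniformly in $i$. Hence $T$ converges in distribution to $\chi_1^2$.

On the other hand, $\Sigma$ is positive definite with off-diagonal entries $O(1/n)$, and $\max_iG_i^2\to\infty$ in probability (Lemma A.3 with $\rho=0$). For every $x>0$, the left side of (1) therefore tends to $\mathbb P(\chi_1^2<x)>0$.

**Why the Approximation Fails.** In the example, every $D_i$ is essentially the same random variable multiplied by a random sign. The signs remove the correlations recorded in $\Sigma$, but they have no effect on $T$. The correlations that govern $T$ are those computed conditionally on the pooled observations.

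**Our Approach.** We hold the pooled observations fixed. Under $H_0$, the first sample is then a uniformly random subset $S$, and $\sqrt T$ is essentially a multiple of $\|A\mathbf 1_S\|_\infty$ for a fixed matrix $A$. Giving $S$ a binomial size makes its indicators independent, and we replace them by Gaussian variables one at a time. This avoids the interpolation and the nested leave-out expansions of the original argument. We obtain the following results.

- **Null approximation.** We prove a finite-sample bound for every kernel and distribution. It yields a test of asymptotically exact size when the rows of the kernel matrix are nondegenerate. No high-dimensional central limit theorem or anti-concentration inequality is quoted.
- **Scope of the original claim.** We prove (1), uniformly in $x$, when the conditional correlations are also nearly constant. We verify these conditions for high-dimensional normal data.
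- **Consistency.** The original proof of consistency relies on the invalid approximation. We replace it by an averaging argument.

**Paper Outline.** Section 2 discusses earlier work, Section 3 states the results, and Section 4 records their limits. The Appendix contains the proofs.

## 2. Related Works

**MOD Tests.** The statistic studied here is due to Pu et al. (2026). Lan et al. (2026) study the version with $h(x,y)=\mathbf 1\{\|x-y\|\le\tau\}$, and their Theorem 1 is the analogue of (1). The toy example contradicts that statement too, since $\tau=1$ gives $h(x,y)=(1+xy)/2$ on $\{-1,1\}$. We know of no earlier correction of either result. Our general counterexample uses the familiar bound of a kernel mean difference by its Hilbert space norm (Gretton et al., 2012).

**Sampling without Replacement.** The coupling of a random subset of fixed size with one of binomial size is due to Hájek (1960). Wang & Li (2022) give Gaussian approximations for simple random sampling in growing dimension.

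**Gaussian Approximation of Maxima.** Lindeberg replacement applied to a smoothed maximum goes back to Chatterjee (2005). Chernozhukov et al. (2013) combine such smoothing with anti-concentration to bound Kolmogorov distances. Much sharper rates than ours are known for independent summands (Chernozhukov et al., 2026), and our smooth indicator is a variant of the logistic one used there.

The density factorization in Lemma A.1 comes from Chernozhukov et al. (2015). The bound in Lemma A.2 is also known (Chernozhukov et al., 2022). We derive it from Slepian's inequality by the standard device of adding noise; see Vitale (2000) for related comparisons. Our contributions are the counterexamples, the corrected statements, and their reduction to these tools.

## 3. Kernel-based MOD Test

### 3.1. Notations and Tests

Let $Z_1,\dots,Z_n$ be the pooled observations, $\mathcal C_k$ the index set of sample $k$, and $g_i$ the label of $Z_i$. We assume $n_1,n_2\ge3$. The kernel $h$ is symmetric, and $h_{ij}=h(Z_i,Z_j)$. The kernel, the dimension and the distributions may depend on $n$. Put

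$$D_i=\frac1{n_{g_i}-1}\sum_{j\in\mathcal C_{g_i}\setminus\{i\}}h_{ij}-\frac1{n-n_{g_i}}\sum_{j\notin\mathcal C_{g_i}}h_{ij},\qquad c_k=\frac1{n_k-1}+\frac1{n-n_k}.$$

We omit the term $j=i$, as the mean and variance formulas of Pu et al. (2026) require. Including it would change $D_i$ by $O(1/n)$ in our counterexamples and would not affect them.

Define the centered row $u_i\in\mathbb R^n$ by $u_{ii}=0$ and $u_{ij}=h_{ij}-(n-1)^{-1}\sum_{l\ne i}h_{il}$ for $j\ne i$. The MOD statistic is

$$T=\max_{i\le n}T_i^2,\qquad T_i=\frac{D_i}{(c_{g_i}s_i^2)^{1/2}},\qquad s_i^2=\hat\Delta_{i,1}-\hat\Delta_{i,2},\tag{2}$$

where $0/0=0$ and

$$\hat\Delta_{i,1}=\frac{\sum_ju_{ij}^2}{n-1},\qquad\hat\Delta_{i,2}=\frac{\sum_{j\ne l}u_{ij}u_{il}}{(n-1)(n-2)}.$$

Since $\sum_ju_{ij}=0$, these definitions simplify to

$$\hat\Delta_{i,2}=-\frac{\hat\Delta_{i,1}}{n-2},\qquad s_i^2=\frac{\|u_i\|_2^2}{n-2},\qquad |D_i|=c_{g_i}\Big|\sum_{j\in\mathcal C_1}u_{ij}\Big|.\tag{3}$$

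Let $A=(a_{ij})$ be the matrix with rows $u_i/\|u_i\|_2$. Then (3) gives the identity on which our proof rests:

$$|T_i|=\sqrt{(n-2)c_{g_i}}\;\big|(A\mathbf 1_{\mathcal C_1})_i\big|.\tag{4}$$

Set $\hat R=AA^\top$ and $b=\max_{i,j}|a_{ij}|$. If some $u_i$ vanishes, we take that row of $A$ to be zero and set $b=1$. For a covariance matrix $R$, let $\Psi_R$ be the distribution function of $\|Y\|_\infty^2$, where $Y\sim N(0,R)$.

### 3.2. Asymptotic Null Distribution

Under $H_0$, let $P$ be the common distribution and let $Z\sim P$ be independent of the data. Following Pu et al. (2026), write $\mu=\mathbb Eh_{12}$, $\Delta_1=\operatorname{Var}(h_{12})$ and $\Delta_2=\operatorname{Cov}(h_{12},h_{13})$. Put

$$\sigma^2=\Delta_1-\Delta_2,\qquad\rho=\Delta_2/\sigma^2 .$$

Their matrix $\Sigma$ is the covariance matrix of the variables $D_i/(\sigma\sqrt{c_{g_i}})$, and their condition on the sample sizes is the following.

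(C1) $n_1/n\to\gamma_1\in(0,1)$.

We first show that the failure of (1) extends beyond discrete data.

**Proposition 3.1.** *Assume $H_0$ and (C1). Fix a Gaussian kernel and a compactly supported distribution $P$ with a density on $\mathbb R^p$. Then $\sigma^2>0$ and $\Sigma$ is positive definite, but $T=O_p(1)$ and $\Psi_\Sigma(x)\to0$ for every $x$. Hence (1) fails for all sufficiently large $x$, and the test based on the $(1-\alpha)$-quantile of $\Psi_\Sigma$ has size tending to zero.*

Appending zero coordinates to the observations gives counterexamples with $p\to\infty$.

*Remark 3.2.* The original proof breaks in two places. In its Step 2, the bounds on $I_2$ and $\Omega_{1,u}$ apply an estimate for sums over differentiation indices to sums that also run over the summand index $j$. This loses a factor of $n$. Its Step 3 asserts that $\hat\Delta_{i,1}$ and $\hat\Delta_{i,2}$ converge uniformly to $\Delta_1$ and $\Delta_2$. By (3), however, $\hat\Delta_{i,2}$ is never positive, whereas $\Delta_2$ usually is.

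We turn to the correct approximation. Let $\mathbb P^*$ and $\mathbb E^*$ denote probability and expectation given the unordered pooled sample. Neither $b$ nor $\Psi_{\hat R}$ depends on the order of the observations.

**Theorem 3.3.** *Under $H_0$,*

$$\sup_x\big|\mathbb P^*(T\le x)-\Psi_{\hat R}(x)\big|\le C\,(nb^3)^{1/4}\log^{3/2}n,\tag{5}$$

*where $C$ depends only on a lower bound for $\min(n_1,n_2)/n$. The kernel may be chosen as a function of the unordered pooled sample, as in the median heuristic.*

To state conditions on $P$ and a nonrandom $h$, define

$$\Gamma(x,y)=\operatorname{Cov}\{h(x,Z),h(y,Z)\},\qquad v(x)=\Gamma(x,x),\qquad r(x,y)=\frac{\Gamma(x,y)}{\sqrt{v(x)v(y)}}.$$

We have $\mathbb Ev(Z_1)=\sigma^2$ and $\mathbb E\Gamma(Z_1,Z_2)=\Delta_2$. Thus $\Sigma$ retains only the averages of these conditional quantities. In the conditions below, $K$ and $c$ are positive constants.

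(C2) $0<\sigma<\infty$ and $\mathbb E|h_{12}-\mu|^{16}\le K\sigma^{16}$.

(C3) $\mathbb P\{\min_iv(Z_i)\ge c\sigma^2\}\to1$.

(C4) $\max_{i\ne j}|r(Z_i,Z_j)-\rho|=o_p(\log^{-2}n)$.

Condition (C2) is weaker than the original requirement of a bounded kernel with $\sigma^2$ bounded away from zero. Conditions (C3) and (C4) are additional. The first makes every row nondegenerate, and the second makes the conditional correlations agree with those in $\Sigma$ up to sign.

**Theorem 3.4.** *Assume $H_0$ and (C1)–(C3).*

*(i) The left side of (5) tends to zero in probability. The test that rejects when $T$ exceeds the $(1-\alpha)$-quantile of $\Psi_{\hat R}$ has size tending to $\alpha$.*

*(ii) If (C4) also holds, then*

$$\sup_x\big|\mathbb P(T<x)-\Psi_\Sigma(x)\big|\to0 .$$

*(iii) Suppose that $\limsup\rho<1$, and let $\eta\sim N(0,I_n)$ be independent of the data. Then (1) holds if and only if $\mathbb E^*\|A\eta\|_\infty\to\infty$ in probability.*

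Positive definiteness of $\Sigma$ is not needed. The distributions in Proposition 3.1 satisfy (C2) and (C3), so (C4) cannot be dropped from part (ii). Uniformity in that part matters because the critical value typically diverges. The test in part (i) is easy to calibrate, since $\|A\eta\|_\infty^2$ is a draw from $\Psi_{\hat R}$.

The next result shows that the original approximation is valid in a standard high-dimensional setting, with a bandwidth of the order given by the median heuristic.

**Proposition 3.5.** *Let $P=N(0,I_p)$ and $h(x,y)=\exp\{-\theta\|x-y\|_2^2/(2p)\}$, with $\theta>0$ fixed. If $p/\log^5n\to\infty$, then (C2)–(C4) hold and $\rho\to1/3$.*

### 3.3. Consistency

Let $\mu_{kl}$ be the mean of $h$ under $P_k\otimes P_l$. For independent $X\sim P_k$ and $Y\sim\gamma_1P_1+(1-\gamma_1)P_2$, put

$$d_k=\mu_{kk}-\mu_{12},\qquad V_k=\mathbb E\operatorname{Var}\{h(X,Y)\mid X\},\qquad\nu_k=\frac{d_k^2}{c_kV_k}.$$

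In the notation of Pu et al. (2026), $\Delta_{i,1}=V_{g_i}$, and $\Delta_{i,2}=O(1/n)$ for bounded kernels. Under the assumptions below, their signal strength for observation $i$ is therefore $\{1+o(1)\}\nu_{g_i}$.

Let $S_\alpha$ be the empirical $(1-\alpha)$-quantile of $M\ge1$ draws from $\Psi_R$. Here $R$ is any data-dependent $n\times n$ covariance matrix with diagonal entries at most one. This covers both their calibration and ours.

**Theorem 3.6.** *Assume (C1), that $h$ is bounded uniformly in $n$, and that $V_1$ and $V_2$ are bounded away from zero. If $\max_k\nu_k>(2+\epsilon)\log n$ for a constant $\epsilon>0$, then $\mathbb P(T>S_\alpha)\to1$.*

This proves Theorem 3.4 of Pu et al. (2026), under the boundedness and nondegeneracy used in their argument, with $2+\epsilon$ in place of $4+\epsilon$.

## 4. Conclusion

The null distribution of the MOD statistic is governed by the conditional correlation matrix $\hat R$, which cannot in general be replaced by $\Sigma$. With this correction, one coupling and one Taylor expansion give the Gaussian approximation.

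Our limit theorem has some restrictions. Condition (C3) excludes a fixed Gaussian kernel paired with a fixed distribution of unbounded support, and we do not claim that the rate in (C4) is optimal. The $K$-sample Theorem 5.1 of Pu et al. (2026) contains (1) as a special case and so also fails; we have repaired only the case $K=2$. The level of their fused test is unaffected, because it is calibrated by permutation.

# Appendix

Section A.1 proves four lemmas, and the remaining sections prove the results in order. The main argument is in Section A.3 and needs only the first lemma.

## A. Technical Proofs

### A.1. Some Useful Lemmas

We use the following classical inequalities. The Poincaré, Gaussian concentration, Bernstein and Efron–Stein inequalities, which enter only the supplementary results, can be found in Boucheron et al. (2013).

- **(F1)** (Hoeffding, 1963.) Suppose that $\sum_ja_j=0$ and $|a_j|\le b$. If $J$ is a uniformly random set of $m$ indices, then $\mathbb E\exp(\lambda\sum_{j\in J}a_j)\le\exp(\lambda^2mb^2/2)$ for all real $\lambda$.
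- **(F2)** If $\mathbb Ee^{\lambda X_i}\le e^{\lambda^2s^2/2}$ for all real $\lambda$ and all $i\le n$, then $\mathbb E\max_i|X_i|\le s\sqrt{2\log(2n)}$.
- **(F3)** (Slepian, 1962.) If centered Gaussian vectors $X,Y$ satisfy $\mathbb EX_i^2=\mathbb EY_i^2$ and $\mathbb EX_iX_j\le\mathbb EY_iY_j$ for all $i,j$, then $\mathbb P(\max_iX_i\le t)\le\mathbb P(\max_iY_i\le t)$ for all $t$.
- **(F4)** (Marcinkiewicz–Zygmund.) For i.i.d. centered variables, $\mathbb E(X_1+\dots+X_m)^8\le Cm^4\,\mathbb EX_1^8$, with $C$ absolute.

**Lemma A.1.** *If $Y\in\mathbb R^n$ is centered Gaussian with unit variances, then $\|Y\|_\infty$ has a density bounded by $\sqrt{2\log(2n)}$.*

*Proof.* List the variables $\pm Y_i$ as $W_1,\dots,W_d$, discarding almost sure repetitions. Their maximum is $\|Y\|_\infty$, and ties have probability zero. Put $r_{jk}=\mathbb EW_jW_k\le1$. The vector $(W_k-r_{jk}W_j)_k$ is independent of $W_j$. Splitting according to the maximizing index shows that $\|Y\|_\infty$ has density $\varphi(t)q(t)$, where $\varphi$ is the standard normal density and

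$$q(t)=\sum_j\mathbb P\{W_k-r_{jk}W_j\le(1-r_{jk})t\text{ for all }k\}.$$

The function $q$ is nondecreasing. Hence, for $t\ge0$,

$$\varphi(t)q(t)=q(t)\int_t^\infty y\varphi(y)\,dy\le\int_t^\infty y\varphi(y)q(y)\,dy\le\mathbb E\|Y\|_\infty .$$

Now apply (F2). $\square$

**Lemma A.2.** *If two $n\times n$ correlation matrices $R,R'$ differ entrywise by at most $\delta$, then $\sup_x|\Psi_R(x)-\Psi_{R'}(x)|\le C\sqrt\delta\log n$, with $C$ absolute.*

*Proof.* Let $X\sim N(0,R)$ and $Y\sim N(0,R')$, and put $\tilde X=(X,-X)$ and $\tilde Y=(Y,-Y)$. Take standard normal variables $\eta_0,\dots,\eta_{2n}$, independent of each other and of $X,Y$. The vectors $(\tilde X_j+\sqrt\delta\,\eta_j)_j$ and $(\tilde Y_j+\sqrt\delta\,\eta_0)_j$ satisfy the hypotheses of (F3). Therefore

$$\mathbb P\Big(\|X\|_\infty+\sqrt\delta\max_j|\eta_j|\le t\Big)\le\mathbb P\big(\|Y\|_\infty+\sqrt\delta\,\eta_0\le t\big).$$

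By Lemma A.1 and (F2), deleting the noise changes each side by at most $C\sqrt\delta\log n$. Exchanging $X$ and $Y$ gives the other direction. $\square$

**Lemma A.3.** *Assume $H_0$, (C1) and $0<\sigma<\infty$.*

*(a) After the signs of the coordinates in $\mathcal C_2$ are reversed, the off-diagonal entries of $\Sigma$ equal $\rho+O(1/n)$ uniformly.*

*(b) If $\limsup\rho<1$, then $\Psi_\Sigma(x)\to0$ for every $x$.*

*(c) If $\rho<1$, then $\Sigma$ is positive definite.*

*Proof.* Put $f(x)=\mathbb Eh(x,Z)-\mu$ and write

$$h(x,y)=\mu+f(x)+f(y)+\tilde h(x,y).\tag{6}$$

The variables $f(Z_j)$ and $\tilde h(Z_i,Z_j)$, $i<j$, are mutually uncorrelated. Their variances are $\Delta_2=\rho\sigma^2$ and $\Delta_1-2\Delta_2=(1-\rho)\sigma^2$, respectively. In particular, $0\le\rho\le1$.

Write $D_i=\sum_jw_{ij}h_{ij}$ with $w_{ii}=0$. The weights sum to zero, so $D_i=\sum_jw_{ij}\{f(Z_j)+\tilde h(Z_i,Z_j)\}$. Thus $\operatorname{Var}(D_i)=\sigma^2c_{g_i}$ and, for $i\ne j$,

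$$\sigma^{-2}\operatorname{Cov}(D_i,D_j)=\rho\sum_lw_{il}w_{jl}+(1-\rho)w_{ij}w_{ji}=\pm\rho\Big(\frac1{n_1}+\frac1{n_2}\Big)+O(n^{-2}),$$

with the plus sign when $g_i=g_j$ and the minus sign otherwise. Since $c_k=1/n_1+1/n_2+O(n^{-2})$, this proves (a).

Sign reversals do not change $\Psi_\Sigma$. By (a) and Lemma A.2, it is within $o(1)$ of the distribution function of $\max_{1\le i\le n}(\sqrt\rho\,\eta_0+\sqrt{1-\rho}\,\eta_i)^2$, with independent standard normal $\eta_i$. This maximum diverges when $\limsup\rho<1$, which proves (b).

Finally,

$$\operatorname{Var}\Big(\sum_ix_iD_i\Big)\ge(1-\rho)\sigma^2\sum_{i<j}(x_iw_{ij}+x_jw_{ji})^2 .$$

If the last sum vanishes, then $x_i=-x_j$ for any two indices in the same sample. Each sample has at least three members, so $x=0$. This proves (c). $\square$

**Lemma A.4.** *Under $H_0$, (C2) and (C3), we have $\min_is_i^2\ge c\sigma^2/2$ with probability tending to one, and*

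$$b=O_p(n^{-3/8}),\qquad\max_{i,j}|\hat R_{ij}-r(Z_i,Z_j)|=O_p(n^{-1/4}).$$

*Proof.* Rescale so that $\sigma=1$. Put $e_{ii}=0$ and $e_{il}=h_{il}-\mathbb E(h_{il}\mid Z_i)$ for $l\ne i$, and let $\bar e_i=(n-1)^{-1}\sum_le_{il}$. Then $u_{il}=e_{il}-\bar e_i$ for $l\ne i$. By (C2), $\mathbb Ee_{il}^{16}\le2^{16}K$, so $\max_{i,l}|u_{il}|=O_p(n^{1/8})$.

Given $Z_i$ and $Z_j$, where $i=j$ is allowed, the products $e_{il}e_{jl}$ with $l\notin\{i,j\}$ are i.i.d. with mean $\Gamma(Z_i,Z_j)$. Their unconditional eighth moments are bounded. Applying (F4) conditionally shows that $n^{-1}\langle e_i,e_j\rangle-\Gamma(Z_i,Z_j)$ has eighth moment $O(n^{-4})$. The same holds for $\bar e_i$. By a union bound, both are $O_p(n^{-1/4})$ uniformly in $i,j$.

Since $\|u_i-e_i\|_2\le\sqrt n\,|\bar e_i|$, Condition (C3) and the Cauchy–Schwarz inequality give

$$\frac{\langle u_i,u_j\rangle}{n\sqrt{v(Z_i)v(Z_j)}}=r(Z_i,Z_j)+O_p(n^{-1/4})$$

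uniformly in $i,j$. In particular, $\|u_i\|_2^2=nv(Z_i)\{1+O_p(n^{-1/4})\}$. All three assertions follow. $\square$

### A.2. Proof of Proposition 3.1

The function $v$ is continuous. It is positive because the level sets of $h(x,\cdot)$ are spheres, which have $P$-measure zero. It is therefore bounded away from zero on the support of $P$. Thus $\sigma^2>0$, and (C2) and (C3) hold.

Suppose that $\rho=1$. Then $\tilde h$ in (6) vanishes almost everywhere, and by continuity at every pair of support points. This gives $h(x,x)+h(y,y)=2h(x,y)$, which is false for $x\ne y$. Hence $\rho<1$, and Lemma A.3 yields both assertions about $\Sigma$.

The feature map $\phi(z)=h(z,\cdot)$ has norm one in the reproducing kernel Hilbert space of $h$. Put

$$W=\frac1{n_1}\sum_{j\in\mathcal C_1}\phi(Z_j)-\frac1{n_2}\sum_{j\in\mathcal C_2}\phi(Z_j).$$

Then $\mathbb E\|W\|^2\le1/n_1+1/n_2$, and $D_i=\pm\langle\phi(Z_i),W\rangle+O(1/n)$ uniformly in $i$. Therefore $\max_i|D_i|=O_p(n^{-1/2})$. By (2) and the lower bound on $s_i^2$ in Lemma A.4, $T=O_p(1)$. The quantiles of $\Psi_\Sigma$ diverge, so the remaining assertions follow. $\square$

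### A.3. Proof of Theorem 3.3

Fix the pooled observations in some order. Under $\mathbb P^*$, the matrix $A$ is fixed and the first sample is a uniformly random subset $S$ of size $n_1$.

Put $\kappa=(nb^3)^{1/4}$. We may assume $\kappa\le1$, since (5) is otherwise trivial. Every row of $A$ then has norm one, so $b\ge n^{-1/2}$ and

$$n^{-1/4}\le bn^{1/4}\le\kappa^2.\tag{7}$$

Set $\gamma=n_1/n$, $\tau=\sqrt{\gamma(1-\gamma)}$ and $\varepsilon=3\kappa\log n$.

**Step 1.** We make the labels independent. Take a uniformly random ordering of the indices and an independent $N\sim\mathrm{Bin}(n,\gamma)$. Let $S$ consist of the first $n_1$ indices and $S'$ of the first $N$. The variables $\xi_j=(\mathbf 1\{j\in S'\}-\gamma)/\tau$ are i.i.d. with mean zero and variance one. The rows of $A$ sum to zero, so $A\xi=\tau^{-1}A\mathbf 1_{S'}$.

In (4), the scalar factor is $\tau^{-1}+O(1/n)$, and $\|A\mathbf 1_S\|_\infty\le\sqrt n$. Since $S$ and $S'$ are nested,

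$$\big|\sqrt T-\|A\xi\|_\infty\big|\le\tau^{-1}\|A\mathbf 1_{S\triangle S'}\|_\infty+Cn^{-1/2}.$$

Given $N$, the set $S\triangle S'$ is a uniformly random subset of size $|N-n_1|$, and $\mathbb E|N-n_1|\le\sqrt n$. By (F1) and (F2),

$$\mathbb E^*\|A\mathbf 1_{S\triangle S'}\|_\infty\le bn^{1/4}\sqrt{2\log(2n)}.$$

Markov's inequality and (7) now give

$$\mathbb P^*\Big(\big|\sqrt T-\|A\xi\|_\infty\big|>\varepsilon\Big)\le C\kappa.\tag{8}$$

**Step 2.** We make the labels Gaussian. For real $t$, define

$$F_t(x)=e^{-U(x)},\qquad U(x)=n^{-2}\sum_{i=1}^n\big\{e^{(x_i-t)/\kappa}+e^{(-x_i-t)/\kappa}\big\}.$$

We have $U\le2/n$ when $\|x\|_\infty\le t$, and $U\ge n$ when $\|x\|_\infty>t+\varepsilon$. Hence

$$\mathbf 1\{\|x\|_\infty\le t\}-2/n\le F_t(x)\le\mathbf 1\{\|x\|_\infty\le t+\varepsilon\}+1/n.\tag{9}$$

In the direction of any column of $A$, the $k$th derivative of $U$ is at most $(b/\kappa)^kU$ in absolute value. The third derivative of $F_t$ in that direction is therefore bounded by

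$$(b/\kappa)^3(U+3U^2+U^3)e^{-U}\le4(b/\kappa)^3 .$$

Replace $\xi_1,\dots,\xi_n$, one at a time, by independent standard normal variables $\eta_1,\dots,\eta_n$. At each replacement, expand to second order about zero in the variable being replaced. The terms of order at most two have equal expectations, and the remainders have expectation $O(b^3/\kappa^3)$. Summing over the $n$ replacements gives

$$\big|\mathbb E^*F_t(A\xi)-\mathbb E^*F_t(A\eta)\big|\le Cnb^3/\kappa^3=C\kappa.\tag{10}$$

**Step 3.** Combining (8), (9) and (10), we obtain for every $t$

$$\mathbb P^*(\|A\eta\|_\infty\le t-2\varepsilon)-C\kappa\le\mathbb P^*(\sqrt T\le t)\le\mathbb P^*(\|A\eta\|_\infty\le t+2\varepsilon)+C\kappa .$$

By Lemma A.1, removing the shifts $\pm2\varepsilon$ costs at most $2\varepsilon\sqrt{2\log(2n)}\le C\kappa\log^{3/2}n$. Since $A\eta\sim N(0,\hat R)$, this proves (5). $\square$

### A.4. Proof of Theorem 3.4

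(i) Lemma A.4 gives $nb^3=O_p(n^{-1/8})$, so the bound in (5) tends to zero in probability. With probability tending to one, no row of $A$ vanishes, and $\Psi_{\hat R}$ is then continuous by Lemma A.1. Its quantile is fixed under $\mathbb P^*$, so the conditional size is $\alpha+o_p(1)$. Bounded convergence gives the unconditional statement.

(ii) By Lemma A.4, (C4) and Lemma A.3(a), the largest entrywise difference between $\hat R$ and the sign-reversed $\Sigma$ is $o_p(\log^{-2}n)$. Lemma A.2 gives $\sup_x|\Psi_{\hat R}(x)-\Psi_\Sigma(x)|=o_p(1)$. Combine this with (i) and take expectations. Since $\Psi_\Sigma$ is continuous, the uniform bound also holds with $T<x$ in place of $T\le x$.

(iii) By Lemma A.3(b), (1) is equivalent to $T\to\infty$ in probability. By (i), this is equivalent to $\|A\eta\|_\infty\to\infty$ in probability. The map $\eta\mapsto\|A\eta\|_\infty$ is 1-Lipschitz, so its conditional variance is at most one by the Gaussian Poincaré inequality. Hence $\|A\eta\|_\infty=\mathbb E^*\|A\eta\|_\infty+O_p(1)$, which proves the equivalence. $\square$

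### A.5. Proof of Proposition 3.5

Put $a=\theta/p$. Completing squares gives

$$m(x):=\mathbb Eh(x,Z)=(1+a)^{-p/2}\exp\Big\{-\frac{a\|x\|_2^2}{2(1+a)}\Big\}$$

and $\Gamma(x,y)=m(x)m(y)\{e^{L(x,y)}-1\}$, where

$$L(x,y)=\frac p2\log\Big(1+\frac{a^2}{1+2a}\Big)+\frac{a^2}{1+2a}\Big\{x^\top y-\frac{a(\|x\|_2^2+\|y\|_2^2)}{2(1+a)}\Big\}.$$

In the same way,

$$\mu=(1+2a)^{-p/2},\qquad\mathbb Eh_{12}^2=(1+4a)^{-p/2},\qquad\mathbb Em(Z)^2=\{(1+a)(1+3a)\}^{-p/2}.$$

With $\lambda=\theta^2e^{-2\theta}/p$, it follows that $\Delta_1=\lambda\{2+O(1/p)\}$ and $\Delta_2=\lambda\{1/2+O(1/p)\}$. Thus $\sigma^2\sim3\lambda/2$ and $\rho=1/3+O(1/p)$.

Let $\omega=\sqrt{(\log n)/p}$. Bernstein's inequality and a union bound give $Z_i^\top Z_j/p=\mathbf 1\{i=j\}+O_p(\omega)$ uniformly in $i,j$. Substitution yields

$$\Gamma(Z_i,Z_j)=\lambda\big[\tfrac12+\mathbf 1\{i=j\}+O_p(\omega)\big]$$

uniformly. This proves (C3). It also proves (C4), because $\omega\log^2n\to0$.

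Finally, $h$ is $\sqrt a$-Lipschitz on $\mathbb R^{2p}$. Gaussian concentration gives $\mathbb P(|h_{12}-\mu|>t)\le2e^{-t^2/(2a)}$. Hence $\mathbb E|h_{12}-\mu|^{16}=O(p^{-8})=O(\sigma^{16})$, which is (C2). $\square$

### A.6. Proof of Theorem 3.6

**Step 1.** By a union bound and the normal tail bound, each draw from $\Psi_R$ exceeds $2\log n$ with probability at most $(\pi\log n)^{-1/2}$. If $S_\alpha>2\log n$, then at least a fraction $\alpha$ of the draws exceed $2\log n$. Markov's inequality gives $\mathbb P(S_\alpha>2\log n)\to0$.

**Step 2.** Choose $k$ to maximize $\nu_k$. Let $\bar D$ and $\bar V$ be the averages of $D_i$ and $s_i^2$ over $i\in\mathcal C_k$. Averaging the inequalities $D_i^2\le Tc_ks_i^2$ and using Jensen's inequality gives

$$\bar D^2\le Tc_k\bar V.\tag{11}$$

We have $\mathbb E\bar D=d_k$. By (3), $s_i^2$ is the average of $(h_{ij}-h_{il})^2/2$ over pairs of distinct indices $j,l$ different from $i$. Condition (C1) and the boundedness of $h$ then give $\mathbb E\bar V=V_k+o(1)$.

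Changing one observation changes $\bar D$ and $\bar V$ by $O(1/n)$. By the Efron–Stein inequality, both have variance $O(1/n)$. The hypotheses imply $\sqrt n\,|d_k|\to\infty$, so $\bar D/d_k\to1$ and $\bar V/V_k\to1$ in probability. Now (11) gives $T\ge\{1+o_p(1)\}\nu_k$, which exceeds $2\log n$ with probability tending to one. Together with Step 1, this proves the theorem. $\square$
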